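# How well can the additive valuation be learned? Exact approximation factors for label attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A bidder observes one reward per user but needs the marginal value of each display. Bompaire, Désir and Heymann propose the FiPLA algorithm for this task and analyze it with a predictor that can represent every function of the user's history. We ask how much larger the bidder's squared error must be than that of the best valuation in a restricted model.

**Methodology/results:** We consider bounded convex classes of linear valuations and guarantees that are uniform in the number of display types. If users leave after each display with probability exactly $\beta$, the optimal factor over all procedures is $1/\beta$. If the exit probabilities are unknown, depend on the history and are at least $\beta$, it is $1+(1-\beta)/\beta^2$. For procedures that see only the unordered feature vectors and the reward of each user, it is $1+4(1-\beta)/\beta^2$ in both cases. The three factors are attained by last touch, time decay and uniform attribution of the *prediction residual*, with labels that may be negative. The population limit of FiPLA with a categorical feature admits no finite factor.

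**Managerial implications:** When the valuation model is imperfect, the order of the displays matters. The rule with the best worst-case guarantee depends on how much exit rates vary across histories.

**Keywords:** Online advertising, attribution, misspecification, lower bounds

## 1. Introduction

A bidder in a display auction needs to know how much one more ad adds to the expected reward from a user. The logs do not contain this quantity. They record a sequence of displays and a single reward for the whole sequence. Bompaire, Désir and Heymann (2020) call the construction of display-level training labels from such logs the *label attribution* problem. Their Fixed Point Label Attribution (FiPLA) algorithm divides each reward in proportion to the current predictions, retrains the predictor, and repeats. Its target is the *additive valuation*, which assigns to a display the increase in expected reward that comes with it.

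The convergence analysis of FiPLA uses one parameter per history. A production model has far fewer, and most detailed histories occur only once in its training data. Some approximation error is therefore unavoidable. In ordinary regression, least squares approaches the error of the best function in the model. We show that this is impossible with user-level rewards, and we compute the exact loss.

### 1.1 Motivating example

Two groups of users see the same ads. The first sees $A_1B_1A_2B_2\cdots$ and the second sees $B_1A_1B_2A_2\cdots$. Every ad works slightly better on the first group. A model with one value per ad misses this difference, but it can still be accurate on each display.

Now compare two users, one from each group, who leave after $2k-1$ displays. Their collections of ads differ only in that one contains $A_k$ and the other contains $B_k$. Their expected rewards differ by the sum of $2k-1$ small effects. A method that ignores order charges this entire sum to the difference between $A_k$ and $B_k$. The modeling error is thus multiplied by the length of the timeline.

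### 1.2 Contribution

**Exact factors.** We compare the squared error of a learned valuation with that of the best valuation in a bounded convex linear model. We allow an additive term that vanishes with the sample size, uniformly in the number of display types. The smallest possible factors are as follows.

| Exit probability after a display | All procedures | Procedures that ignore order |
|---|---|---|
| Equal to $\beta$ | $1/\beta$ | $1+4(1-\beta)/\beta^2$ |
| Unknown, history dependent, at least $\beta$ | $1+(1-\beta)/\beta^2$ | $1+4(1-\beta)/\beta^2$ |

For $\beta=0.1$ the three values are $10$, $91$ and $361$. The lower bounds use binary rewards and nonnegative display values. They also cover procedures whose output lies outside the model.

**Optimal rules.** Each factor is attained by letting every display keep its current prediction and attributing only the residual. Last touch is optimal for constant exits. Time decay with ratio $(1-\beta)^2$ is optimal for variable exits. For exit probabilities in $[\beta,(1+\varepsilon)\beta]$ with $\varepsilon\le1$, the optimal factor has order $1/\beta+\varepsilon^2/\beta^2$.

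**Consequences for FiPLA.** With constant exits, a categorical feature and unlimited data, FiPLA converges to the biased valuation of Section 1.1. On another family of such instances, its error exceeds the best error in the model by an arbitrarily large factor.

**Agenda.** Section 2 discusses earlier work and Section 3 states the problem and the main theorem. Section 4 gives the algorithms and Section 5 the lower bounds. All proofs are in the Appendix.

## 2. Related Work

We take the history model and the additive valuation from Bompaire et al. (2020). Their synthetic experiments use a constant exit probability. Their theory does not address an imperfect valuation model.

Recovering per-step rewards from trajectory totals is also studied in reinforcement learning. Arjona-Medina et al. (2019) redistribute returns through differences of return predictions. Efroni et al. (2021) and Xu et al. (2022) regress the total on the sum of the per-step predictions, which is the population fixed point of our uniform rule. Ren and Xie (2026) transfer outcome error to per-step error through a coefficient that can be infinite at a fixed horizon. In our model, random exits make the per-step values identifiable. Javanmard et al. (2024) compare losses for regression from aggregate responses. Applebaum et al. (2026) obtain factor one when learning from attribution sets, in a model with independent clicks and a known prior on the position of the converting click.

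The closest results concern approximation factors for value functions. Tsitsiklis and Van Roy (1997) bound the error of a projected fixed point in terms of a contraction modulus. Mou et al. (2020) prove that such bounds are optimal when one observes noisy copies of a given operator. Amortila et al. (2023) determine optimal off-policy factors up to constants. We borrow the birthday argument of Mou et al., and the comparison with an indistinguishable well-specified instance from Amortila et al.

In our problem no operator is given, since each attribution rule defines a different one. The new work is to find the best rule, and to build timelines on which no other use of the data does better. Geometric weights are familiar as eligibility traces (Sutton 1988). We analyze them with a storage function in the sense of Willems (1972).

## 3. Label Attribution with an Imperfect Model

### 3.1 Model and notations

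Let $\mathcal X$ be a finite set of displays. A history $h$ is a nonempty finite sequence of displays. We write $h_t$ for its prefix of length $t$, and $h^-$ for $h$ without its last display. The relation $h'\succeq h$ means that $h$ is a prefix of $h'$. Every function of histories is set to zero on the empty sequence.

A user has a random history $H$ of length $T$ and a reward $r\in[0,1]$, with $\mathbb E[r\mid H]=R(H)$. We only consider histories with $q(h):=\mathbb P(H\succeq h)>0$.

**Exits.** The exit probability at $h$ is $b(h)=\mathbb P(H=h)/q(h)$. Fix $\beta\in(0,1)$ and let $\gamma=1-\beta$. We study three settings.

- **(C)** $b(h)=\beta$ for all $h$.
- **(V)** $b(h)\ge\beta$ for all $h$.
- **(V$_\varepsilon$)** $\beta\le b(h)\le(1+\varepsilon)\beta$ for all $h$, where $0\le\varepsilon\le1$ and $(1+\varepsilon)\beta<1$.

Setting (V) is a quantitative form of the prefix support assumption of Bompaire et al.

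**Valuations.** A valuation assigns a number $V(h)$ to the last display of $h$. The additive valuation is $V^*(h)=R(h)-R(h^-)$. Define

$$
Sf(h)=\sum_{t\le|h|}f(h_t),\qquad \langle f,g\rangle=\mathbb E\sum_{t\le T}f(H_t)g(H_t)=\sum_hq(h)f(h)g(h).
$$

Thus $R=SV^*$. We measure error by $\|V-V^*\|^2$. If both valuations lie in $[0,1]$, this is twice the myopic regret of bidding $V$ on the logged displays, in second price auctions whose highest competing bid is uniform on $[0,1]$.

**Models.** A model is a class $\mathcal F=\{V_\theta=\theta\cdot\phi:\theta\in\Theta\}$. The feature vectors $\phi(h)$ lie in the unit ball of $\mathbb R^d$, and $\Theta$ is a nonempty closed convex subset of that ball. Let

$$\mathrm{opt}=\min_{V\in\mathcal F}\|V-V^*\|^2 .$$

An instance consists of $\mathcal X$, a model, and the law of $(H,r)$.

### 3.2 Approximation factors

A procedure knows the setting and its parameters, as well as $\mathcal X$, $\phi$ and $\Theta$. It observes $n$ independent users and returns an arbitrary, possibly random, valuation $\hat V_n$.

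**Definition 1 (Factor).** A procedure *attains the factor* $C$ in a setting if there is a sequence $\delta_n\to0$ such that

$$\mathbb E\|\hat V_n-V^*\|^2\le C\cdot\mathrm{opt}+\delta_n$$

for every $n$ and every instance of that setting.

The sequence $\delta_n$ may not depend on $\mathcal X$. This matters, because with $\mathcal X$ fixed and unlimited data one could tabulate $R$.

**Definition 2 (Order-blind).** A procedure is *order-blind* if it uses each user only through $r$ and the multiset $\{\phi(H_1),\dots,\phi(H_T)\}$.

Such a procedure may use whatever the features record about order, but nothing more. The FiPLA update is order-blind, and so is regression of rewards on summed features.

**Theorem 1.** *Let $\beta\in(0,1)$.*

1. *The smallest attainable factor in setting (C) is $1/\beta$.*
2. *The smallest attainable factor in setting (V) is $1+\gamma/\beta^2$.*
3. *In both (C) and (V), the smallest factor attainable by an order-blind procedure is $1+4\gamma/\beta^2$.*
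4. *In setting (V$_\varepsilon$), the infimum of the attainable factors lies between $\frac1{65}(\beta+\varepsilon^2)/\beta^2$ and $34(\beta+\varepsilon^2)/\beta^2$.*

The theorem follows from Propositions 1–3 below.

## 4. Residual Label Attribution

### 4.1 The rules

Choose weights $w_j=w_0\lambda^j$, with $0^0=1$. Given a valuation $V$, label the $t$-th display of a user with

$$y_t=V(H_t)+w_{T-t}\,\big(r-SV(H)\big).\tag{1}$$

We use the following choices.

| Rule | $w_0$ | $\lambda$ | Setting | $C$ |
|---|---|---|---|---|
| Last touch | $1$ | $0$ | (C) | $1/\beta$ |
| Time decay | $1-\gamma^2$ | $\gamma^2$ | (V) | $1+\gamma/\beta^2$ |
| Uniform | $\beta/(2-\beta)$ | $1$ | (V) | $1+4\gamma/\beta^2$ |
| Tuned decay | $8/(\beta C)$ | $1-\frac{\beta}{2(\beta+\varepsilon^2)}$ | (V$_\varepsilon$) | $34(\beta+\varepsilon^2)/\beta^2$ |

These rules relax the definition of a label attribution in Bompaire et al. The labels can be negative, and only the first rule always makes them sum to $r$. Nonnegative predictions can be enforced through $\Theta$.

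### 4.2 Algorithms and guarantees

The *population loop* obtains $V^{(k+1)}$ by minimizing $\mathbb E\sum_t(y_t-V(H_t))^2$ over $V\in\mathcal F$, where the labels (1) are computed from $V^{(k)}$.

The *sample version* makes one pass over the users $(H^i,r_i)$, whose lengths are $T_i$. It starts at any $\theta_1\in\Theta$, sets

$$
\theta_{i+1}=\mathrm{Proj}_\Theta\Big(\theta_i+\frac{2\beta^2}{5\sqrt n}\big(r_i-SV_{\theta_i}(H^i)\big)\sum_{t\le T_i}w_{T_i-t}\,\phi(H^i_t)\Big),
$$

and returns $\hat V_n=\frac1n\sum_{i\le n}V_{\theta_i}$. With uniform weights it is order-blind.

**Proposition 1.** *Take any row of the table and any instance of its setting. The population loop is a contraction with modulus $\sqrt{1-1/C}$, and its fixed point has error at most $C\cdot\mathrm{opt}$. The sample version satisfies*

$$\mathbb E\|\hat V_n-V^*\|^2\le C\Big(\mathrm{opt}+\frac{20}{\beta^2\sqrt n}\Big).$$

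## 5. Lower Bounds

All instances in this section have binary rewards and $V^*\ge0$.

### 5.1 Arbitrary procedures

**Proposition 2.** *No procedure attains a factor below $1/\beta$ in (C), below $1+\gamma/\beta^2$ in (V), or below $\frac1{65}(\beta+\varepsilon^2)/\beta^2$ in (V$_\varepsilon$). This holds already for $d=2$. The bound for (V) uses only the exit probabilities $\beta$ and $1-\gamma^3<3\beta$.*

Both constructions give each user a visible context. The context determines a user type through a map that the bidder does not know.

Under constant exits, the type determines a future display. The bidder never sees that display together with the reward of the history preceding it.

Under variable exits, the type determines when the user is more likely to leave. Users who leave at consecutive times then come from different mixtures of types. A small, persistent difference between the types can thereby cancel a large display effect in the observed rewards.

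### 5.2 Order-blind procedures and FiPLA

**Proposition 3.** *No order-blind procedure attains a factor below $1+4\gamma/\beta^2$ in (C), and hence in (V). This holds when $\phi$ is the one-hot encoding of the current display.*

For this encoding, let $N_x$ be the number of occurrences of display $x$ in $H$. With unlimited data, the prediction step of FiPLA returns the mean label of each display. The algorithm then reads

$$V^{(k+1)}(x)=\frac{V^{(k)}(x)}{\mathbb EN_x}\;\mathbb E\Big[\frac{N_x\,R(H)}{SV^{(k)}(H)}\Big].\tag{2}$$

**Proposition 4.** *For every $\beta\in(0,1)$ and $C<\infty$, there is an instance of (C) with four displays and one-hot features on which (2) converges, from every positive starting valuation, to a valuation $\bar V$ with $\|\bar V-V^*\|^2>C\cdot\mathrm{opt}$.*

The reason is that proportional attribution responds to relative errors. A small group of users with low predicted rewards can then determine the value of a display for everyone.

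## 6. Conclusion

Learning display values from user-level rewards amplifies the error of an imperfect model. We have found the smallest worst-case amplification for constant exits, for variable exits, and for order-blind procedures. In each case a familiar attribution rule is optimal once it is applied to residuals.

In setting (V$_\varepsilon$) we have determined only the order of the factor. We have not optimized the statistical term, so the ranking of the rules may differ on small samples or for nearly correct models.

## References

Amortila P, Jiang N, Szepesvári C (2023) The optimal approximation factors in misspecified off-policy value function estimation. *ICML*. arXiv:2307.13332.

Applebaum L, Busa-Fekete R, Chen AY, Gentile C, Koren T, Mokhtari A (2026) Statistical learning from attribution sets. arXiv:2602.06276.

Arjona-Medina JA, Gillhofer M, Widrich M, Unterthiner T, Brandstetter J, Hochreiter S (2019) RUDDER: Return decomposition for delayed rewards. *NeurIPS*.

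Bompaire M, Désir A, Heymann B (2020) Fixed point label attribution for real-time bidding. arXiv:2012.01767.

Csiszár I, Tusnády G (1984) Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1.

Efroni Y, Merlis N, Mannor S (2021) Reinforcement learning with trajectory feedback. *AAAI*.

Javanmard A, Chen L, Mirrokni V, Badanidiyuru A, Fu G (2024) Learning from aggregate responses: Instance level versus bag level loss functions. arXiv:2401.11081.

Mou W, Pananjady A, Wainwright MJ (2020) Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4).

Ren X, Xie T (2026) When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.

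Sutton RS (1988) Learning to predict by the methods of temporal differences. *Machine Learning* 3.

Tsitsiklis JN, Van Roy B (1997) An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42(5).

Vardi Y, Shepp LA, Kaufman L (1985) A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.* 80.

Willems JC (1972) Dissipative dynamical systems, part I: General theory. *Arch. Rational Mech. Anal.* 45.

Xu T, Wang Y, Zou S, Liang Y (2022) Provably efficient offline reinforcement learning with trajectory-wise reward. arXiv:2206.06426.

# Appendix

## A. An inequality for residual attribution

All functions below grow at most polynomially in $|h|$. Since $\mathbb P(T\ge t)\le\gamma^{t-1}$, all sums converge absolutely.

For a function $F$, write $F^-(h)=F(h^-)$. We have $\mathbb E[F(H)G(H)]=\langle bF,G\rangle$. The children of $h$ have total mass $(1-b(h))q(h)$, so $\|F^-\|^2=\langle(1-b)F,F\rangle$. Therefore

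$$
\|F^-\|^2\le\gamma\|F\|^2,\qquad
\beta\|F\|^2\le\mathbb E F(H)^2=\|F\|^2-\|F^-\|^2=2\langle F-F^-,F\rangle-\|F-F^-\|^2.\tag{3}
$$

Define the linear operator $Ke(h)=\mathbb E[w_{T-|h|}\,Se(H)\mid H\succeq h]$.

**Lemma 1.** *For each row of the table in Section 4.1, in its setting, and for all functions $e$ and $m$,*

$$\|e\|^2\le C\big(\|m\|^2+2\langle Ke,e-m\rangle\big).\tag{4}$$

*Proof.* Put $s=Se$ and define $z$ recursively by $z=\lambda z^-+e-m$. Then

$$\langle Ke,e-m\rangle=w_0\,\mathbb E[s(H)z(H)].$$

**Last touch.** Here $Ke=\beta s$. Since $b=\beta$, (3) gives $2\langle e,s\rangle=\|e\|^2+\beta\|s\|^2$. The right side of (4) therefore equals $\|e\|^2+\|m-\beta s\|^2/\beta$.

**Time decay.** Let $\nu=1-\gamma+\gamma^2$, so that $C=\nu/\beta^2$. Put $Z=\nu z$ and $\Phi(s,Z)=s^2-2\gamma sZ+Z^2$. Fix a history, and use primes for values at its parent. Then

$$e=s-s',\qquad \nu m=\nu(s-s')-Z+\gamma^2Z'.$$

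We claim that

$$
\begin{aligned}
&\Phi(s',Z')-\Phi(s,Z)+\beta(s+Z)^2-\beta e^2+\frac\nu\beta m^2\\
&\qquad=\beta(Z'+\gamma Z)^2+\gamma(s'-Z'-\gamma s+\nu Z)^2+\frac\nu\beta\big(m-\beta(s-\gamma Z)\big)^2.
\end{aligned}\tag{5}
$$

To check this, subtract $\frac\nu\beta m^2-2\nu m(s-\gamma Z)$ from both sides and substitute for $e$ and $\nu m$. Using $\nu=\beta+\gamma^2=1-\beta\gamma$ and $(1+\gamma)\nu=1+\gamma^3$, both sides become

$$
\gamma s'^2-2\gamma s'Z'+Z'^2-2\gamma^2s's+2\gamma\nu s'Z+2\gamma^2Z's-2\gamma^3Z'Z+(2\nu-1)s^2-2\gamma\nu sZ+\gamma Z^2 .
$$

The right side of (5) is nonnegative. Sum (5) along the user's history and take expectations. The terms in $\Phi$ telescope, and (3) applied to $s+Z$ gives

$$
\beta\|e\|^2-\frac\nu\beta\|m\|^2
\le\mathbb E\big[(s(H)+Z(H))^2-\Phi(s(H),Z(H))\big]
=2(1+\gamma)\nu\,\mathbb E[s(H)z(H)].
$$

Dividing by $\beta$ gives (4), because $w_0=\beta(1+\gamma)$.

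**Uniform.** Let $a=(2-\beta)/\beta$ and $\kappa=(1+\sqrt\gamma)/(1-\sqrt\gamma)$. Then $C=a^2$, $w_0=1/a$ and $\kappa+1/\kappa=2a$.

For a function $f$, put $x=\|Sf\|$ and $y=\|(Sf)^-\|$. By (3), $y\le\sqrt\gamma\,x$ and $\mathbb E[Sf(H)^2]=x^2-y^2$. The triangle inequality gives $x-y\le\|f\|\le x+y$. Hence

$$\kappa^{-1}\|f\|^2\le\mathbb E[Sf(H)^2]\le\kappa\|f\|^2 .$$

Let $M$ be the symmetric operator that represents this quadratic form on the span of $e$ and $m$. Its eigenvalues lie in $[1/\kappa,\kappa]$. As in the proof of the Kantorovich inequality, it follows that $M^2+I\preceq2aM$. The right side of (4) is thus

$$a^2\|m\|^2+2a\langle Me,e-m\rangle\ge\|e\|^2+\|Me-am\|^2 .$$

**Tuned decay.** Let $\eta=1-\lambda$ and $X=s-\lambda z$, so that $X-X^-=m+\eta z$. By (3), $2\langle m+\eta z,X\rangle\ge\beta\|X\|^2$. Hence

$$\eta\langle X,z\rangle\ge\frac\beta2\|X\|^2-\|m\|\|X\|\ge\frac\beta4\|X\|^2-\frac{\|m\|^2}\beta .$$

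Since $0\le b-\beta\le\varepsilon\beta$ and $s=\lambda z+X$, we obtain

$$
\frac{\mathbb E[s(H)z(H)]}\beta
\ge\lambda\|z\|^2+\langle X,z\rangle-\varepsilon\|X\|\|z\|
\ge\Big(\lambda-\frac{\varepsilon^2\eta}\beta\Big)\|z\|^2-\frac{\|m\|^2}{\beta\eta}.
$$

The coefficient of $\|z\|^2$ equals $1/2$ by the choice of $\lambda$. Also $\|e-m\|=\|z-\lambda z^-\|\le2\|z\|$. Therefore

$$
\|e\|^2\le2\|m\|^2+8\|z\|^2\le\Big(2+\frac{16}{\beta\eta}\Big)\|m\|^2+\frac{16}\beta\,\mathbb E[s(H)z(H)].
$$

Finally, $2+16/(\beta\eta)=2+32(\beta+\varepsilon^2)/\beta^2\le C$ and $16/\beta=2Cw_0$. ∎

## B. Proofs

### B.1 Proof of Proposition 1

Let $V_{\theta^\circ}$ attain $\mathrm{opt}$, and put $m^\circ=V_{\theta^\circ}-V^*$.

The mean of the label (1) at $h$ is $V(h)-K(V-V^*)(h)$. The population loop therefore maps $V$ to the projection of $V-K(V-V^*)$ onto $\mathcal F$. Taking $m=Ke$ in (4) gives

$$\|e-Ke\|^2\le(1-1/C)\|e\|^2 .$$

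Projection onto a closed convex set is nonexpansive, so the loop is a contraction with the stated modulus. Let $V$ be its fixed point and $e=V-V^*$. The optimality condition of the projection gives $\langle Ke,e-m^\circ\rangle\le0$. By (4), $\|e\|^2\le C\cdot\mathrm{opt}$.

For the sample version we use the averaging argument of Nemirovski et al. (2009). Let $G=5/\beta^2$ and $\alpha=2/(G\sqrt n)$, and write the update as $\theta_{i+1}=\mathrm{Proj}_\Theta(\theta_i-\alpha g_i)$. All weights lie in $[0,1]$, so $|g_i|\le T_i(T_i+1)$. The length $T$ is stochastically dominated by a geometric variable with parameter $\beta$. Hence

$$\mathbb E|g_i|^2\le\mathbb E[T(T+1)(T+2)(T+3)]\le24/\beta^4\le G^2 .$$

With $e_i=V_{\theta_i}-V^*$, we have $\mathbb E[g_i\cdot(\theta_i-\theta^\circ)\mid\theta_i]=\langle Ke_i,e_i-m^\circ\rangle$. Moreover,

$$|\theta_{i+1}-\theta^\circ|^2\le|\theta_i-\theta^\circ|^2-2\alpha\,g_i\cdot(\theta_i-\theta^\circ)+\alpha^2|g_i|^2 .$$

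Summing over $i$ and using $|\theta_1-\theta^\circ|\le2$ yields

$$\frac2n\sum_{i\le n}\mathbb E\langle Ke_i,e_i-m^\circ\rangle\le\frac4{\alpha n}+\alpha G^2=\frac{20}{\beta^2\sqrt n}.$$

Apply (4) to each $e_i$ and use the convexity of the squared norm. ∎

### B.2 Proof of Proposition 2

A *pattern* consists of:

- a random type $\sigma$ that takes two values;
- for each type, a law $\mathbb P_\sigma$ of histories over a finite alphabet $\mathcal Y$, with exit probabilities allowed by the setting;
- functions $u_\sigma$ and $f$ that vanish on histories longer than some $\ell\ge1$.

Under the joint law of $(\sigma,H)$ we require that

$$\mathbb E[Su_\sigma(H)\mid H]=0.\tag{6}$$

Put

$$U=\mathbb E\sum_{t\le T}u_\sigma(H_t)^2,\qquad W=\mathbb E\sum_{t\le T}\big(u_\sigma(H_t)-f(H_t)\big)^2 .$$

**Lemma 2.** *If the factor $C\ge0$ is attainable in a setting, then $U\le CW$ for every pattern of that setting.*

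*Proof.* Let $v=1/(2\ell)$. After scaling both functions by the same constant, we may assume $|u_\sigma|,|f|\le v$. Let $V_0(h)=v$ for $|h|\le\ell$ and $V_0(h)=0$ otherwise.

Fix $n$ and $N\ge n^2$, and let $\mathcal X=\{1,\dots,N\}\times\mathcal Y$. The first coordinate is a context, which is shared by all displays of a user. The features are $\phi=(V_0+f,\,V_0-f)$ and do not depend on the context. They have norm at most $2v\le1$. Let $\Theta$ be the probability simplex in $\mathbb R^2$.

We choose the instance at random. Draw independent types $\sigma_1,\dots,\sigma_N$ and an independent uniform sign $\tau$. A user has a uniform context $j$ and a history drawn from $\mathbb P_{\sigma_j}$. In context $j$, set

$$V^*=V_0+\tau u_{\sigma_j}.$$

Then $V^*\ge0$ and $R=SV^*\le1$. The reward is Bernoulli with mean $R(H)$. The exit probabilities are those of $\mathbb P_{\sigma_j}$, so the instance belongs to the setting. Since $V_0+\tau f\in\mathcal F$, the average of $\mathrm{opt}$ over instances is at most $W$.

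Condition on the $n$ sampled contexts, and suppose that they are distinct. The types of the sampled users are then independent. By (6), given the sampled histories, the rewards are independent Bernoulli variables with means $SV_0(H^i)$, for either value of $\tau$. So $\tau$ remains uniform given the sample, the procedure's randomness, and the types of the $N-n$ unseen contexts.

For all real $y$ and $u$, the average of $(y-\tau u)^2$ over $\tau$ is at least $u^2$. Each unseen context therefore contributes at least $U/N$ to the expected error. The contexts are distinct with probability at least $1-n(n-1)/(2N)$. The average error is thus at least

$$\Big(1-\frac{n(n-1)}{2N}\Big)\Big(1-\frac nN\Big)U\ge\Big(1-\frac{n^2}N\Big)U .$$

Averaging the guarantee of Definition 1 gives $(1-n^2/N)U\le CW+\delta_n$. Let $N\to\infty$ and then $n\to\infty$. ∎

**Constant exits.** Let $\sigma=\pm1$ be uniform, and fix $L\ge2$. A user of type $\sigma$ sees a neutral display at every position except $L$, where the display is $\sigma$. All exit probabilities equal $\beta$. With $D=\sum_{j=1}^{L-1}\gamma^j$, set

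$$
u_\sigma(H_t)=\begin{cases}-\sigma\gamma^{L-t}/D,&t<L,\\ \sigma,&t=L,\\0,&t>L.\end{cases}
$$

Let $f=\pm1$ on histories of length $L$ that end in $\pm1$, and $f=0$ elsewhere.

If $T<L$, the history carries no information on $\sigma$. If $T\ge L$, then $Su_\sigma(H)=0$. So (6) holds. Furthermore,

$$W=\sum_{t<L}\gamma^{t-1}\frac{\gamma^{2(L-t)}}{D^2}=\frac{\gamma^{L-1}}D,\qquad U=W+\gamma^{L-1}.$$

Hence $U/W=1+D$, which tends to $1/\beta$ as $L\to\infty$. Lemma 2 gives the bound for (C).

**Variable exits.** The alphabet has one letter. Fix $0<\rho_2\le\rho_1<1$ and let $g=\sqrt{\rho_1\rho_2}$. A user alternates between states $1$ and $2$, and leaves from state $i$ with probability $1-\rho_i^2$. The type is the initial state, with probabilities

$$\pi_1=\frac{\rho_2}{\rho_1+\rho_2},\qquad\pi_2=\frac{\rho_1}{\rho_1+\rho_2}.$$

Since $\pi_i\rho_i^2=g^2\pi_{3-i}$, the probability of reaching position $t$ in state $i$ is $g^{2(t-1)}\pi_i$.

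Put $c_1=\rho_1(1-\rho_2^2)$ and $c_2=-\rho_2(1-\rho_1^2)$. We define $u_\sigma$ through its partial sums. For a user in state $i$ at position $t$, let

$$Su_\sigma(H_t)=(-g)^{1-t}c_i\quad\text{if }t\le L,\qquad Su_\sigma(H_t)=0\quad\text{if }t>L.$$

The history reveals only $T$, and $\sum_i\pi_i(1-\rho_i^2)c_i=0$. So (6) holds. Let $f(H_t)$ be the mean of $u_\sigma(H_t)$ given $T\ge t$.

For $2\le t\le L$, the increment in state $i$ is $u_\sigma(H_t)=(-g)^{1-t}(c_i+gc_{3-i})$. Direct computation gives

$$\sum_i\pi_ic_i=g^2(\rho_1-\rho_2),\qquad\sum_i\pi_ic_{3-i}=\rho_1-\rho_2,\qquad c_1-c_2=(\rho_1+\rho_2)(1-g^2).$$

Under $\pi$, the quantity $c_i+gc_{3-i}$ therefore has mean $g(1+g)(\rho_1-\rho_2)$ and variance

$$\pi_1\pi_2(1-g)^2(c_1-c_2)^2=g^2(1+g)^2(1-g)^4 .$$

The probability $g^{2(t-1)}$ of reaching position $t$ cancels the square of $(-g)^{1-t}$. So each position $2\le t\le L$ contributes this variance to $W$, and the variance plus the squared mean to $U$. The contributions of positions $1$ and $L+1$ do not depend on $L$. Letting $L\to\infty$ in Lemma 2 gives

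$$C\ge1+\frac{(\rho_1-\rho_2)^2}{(1-g)^4}.\tag{7}$$

For (V), take $\rho_1^2=\gamma$ and $\rho_2^2=\gamma^3$. Then $g=\gamma$ and $(\rho_1-\rho_2)^2=\gamma\beta^2$. So (7) reads $C\ge1+\gamma/\beta^2$.

For (V$_\varepsilon$), take $\rho_1^2=\gamma$ and $\rho_2^2=1-(1+\varepsilon)\beta$. Then $\rho_1-\rho_2\ge\varepsilon\beta/2$ and $1-g\le1-\rho_2^2\le2\beta$. So (7) gives $64C\ge\varepsilon^2/\beta^2$. This setting contains (C), so also $C\ge1/\beta$. Adding the two inequalities completes the proof. ∎

### B.3 Proof of Proposition 3

Let $\mathcal X=\{A_1,B_1,\dots,A_L,B_L,O\}$. Use one-hot features, and let $\Theta$ be the nonnegative part of the unit ball. A user has a uniform type $\sigma=\pm1$. Type $+1$ sees $A_1B_1\cdots A_LB_LOO\cdots$, and type $-1$ sees $B_1A_1\cdots B_LA_LOO\cdots$. All exit probabilities equal $\beta$.

Put $v=1/(4L)$ and $x_k=c\gamma^{-k}$, and define

$$a_k=\gamma x_k+(1+\gamma)\sum_{j<k}x_j=x_k\,\frac{2\gamma-(1+\gamma)\gamma^k}{\beta}.$$

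Choose $c>0$ so small that $x_k<v$ and $a_k<v$ for all $k\le L$. We define three valuations, each equal to zero on $O$:

$$
\begin{aligned}
&V_0(A_k)=V_0(B_k)=v,\\
&V^*(H_{2k-1})=v+\sigma\gamma x_k,\qquad V^*(H_{2k})=v+\sigma x_k,\\
&\bar V(A_k)=v+a_k,\qquad\bar V(B_k)=v-a_k .
\end{aligned}
$$

The first display reveals $\sigma$, so $V^*$ is a function of the history. Both $V_0$ and $\bar V$ belong to $\mathcal F$.

Consider the two instances with Bernoulli rewards of means $SV^*$ and $S\bar V$. Both means lie in $[0,1]$. There are two cases.

- If $T=2k-1<2L$, both means equal $(2k-1)v+\sigma a_k$.
- For any other $T$, the two types have the same multiset of displays, and the average of $SV^*$ over the types is $SV_0=S\bar V$.

An order-blind procedure therefore has the same output law on both instances. On the second instance $\mathrm{opt}=0$, so attaining any finite factor $C$ forces $\mathbb E\|\hat V_n-\bar V\|^2\to0$. On the first instance the expected error then tends to $\|\bar V-V^*\|^2$, while $\mathrm{opt}\le\|V_0-V^*\|^2$.

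Positions $2k-1$ and $2k$ are reached with probabilities $\gamma^{2k-2}$ and $\gamma^{2k-1}$. On these two positions, $V^*-V_0=\sigma x_k(\gamma,1)$ and $\bar V-V_0=\sigma a_k(1,-1)$. These differences are thus orthogonal, and

$$\|V^*-V_0\|^2=\frac{c^2(1+\gamma)}{\gamma^2}\,L\gamma,\qquad\|\bar V-V_0\|^2=\frac{c^2(1+\gamma)}{\gamma^2}\sum_{k\le L}\Big(\frac{a_k}{x_k}\Big)^2 .$$

It follows that

$$C\ge1+\frac1{L\gamma}\sum_{k\le L}\Big(\frac{a_k}{x_k}\Big)^2 .$$

Since $a_k/x_k\to2\gamma/\beta$, the right side tends to $1+4\gamma/\beta^2$ as $L\to\infty$. ∎

### B.4 Proof of Proposition 4

The next lemma is the classical convergence argument for the EM iteration (Csiszár and Tusnády 1984, Vardi et al. 1985). We include it because our histories have unbounded length.

**Lemma 3.** *Consider setting (V) with one-hot features, where every display occurs with positive probability and $R>0$. Let $\bar V\ge0$ be a function of the current display such that $S\bar V>0$ and*

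$$\mathbb E\big[N_xR(H)/S\bar V(H)\big]=\mathbb EN_x\quad\text{for all }x.\tag{8}$$

*Then (2) converges to $\bar V$ from every positive starting valuation.*

*Proof.* Write $n_x=\mathbb EN_x$, $\bar s=S\bar V(H)$ and $s_k=SV^{(k)}(H)$. The iterates stay positive. For $k\ge1$, equations (8) and (2) give

$$\mathbb E[Rs_k/\bar s]=\sum_xn_xV^{(k)}(x)=\mathbb ER .$$

By (8), the weight $N_xR/(n_x\bar s)$ has mean one. Jensen's inequality applied to (2) gives

$$\ln\frac{V^{(k+1)}(x)}{V^{(k)}(x)}\ge\mathbb E\Big[\frac{N_xR}{n_x\bar s}\ln\frac{\bar s}{s_k}\Big].$$

Multiply by $n_x\bar V(x)$ and sum over $x$. With $\psi(y)=y-1-\ln y\ge0$, we get for $k\ge1$

$$\sum_xn_x\bar V(x)\ln\frac{V^{(k+1)}(x)}{V^{(k)}(x)}\ge\mathbb E\big[R\ln(\bar s/s_k)\big]=\mathbb E\big[R\,\psi(s_k/\bar s)\big].$$

The left side telescopes in $k$. Its partial sums are bounded above because $V^{(k)}(x)\le\mathbb ER/n_x$. Hence the right side tends to zero. Every reachable history has positive probability, so $SV^{(k)}(h)\to S\bar V(h)$ for each of them. Taking differences gives $V^{(k)}\to\bar V$. ∎

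On the first instance of Section B.3, the mean of $R$ given the multiset of displays is $S\bar V$. So (8) holds, and FiPLA converges to the biased valuation $\bar V$ of that section.

To obtain an unbounded ratio, fix $p\in(0,1)$. A user sees $ABOO\cdots$ with probability $p$ and $A'BOO\cdots$ otherwise. All exit probabilities equal $\beta$, and $\Theta$ is again the nonnegative part of the unit ball. Let $\delta=p/4$ and

$$\bar V(A)=\bar V(B)=\delta,\qquad\bar V(A')=\tfrac12,\qquad\bar V(O)=0 .$$

Put $\kappa_A=-(1-p)/4$ and $\kappa_{A'}=p/4$. For a history with first display $x$, define

$$R(h)=S\bar V(h)\cdot\begin{cases}1-\gamma\kappa_x,&|h|=1,\\1+\beta\kappa_x,&|h|\ge2.\end{cases}$$

Then $0<R<1$, and we take Bernoulli rewards. Condition (8) holds for $A$ and $A'$ because $\mathbb P(T=1)=\beta$ and $\mathbb P(T\ge2)=\gamma$. It holds for $B$ and $O$ because $p\kappa_A+(1-p)\kappa_{A'}=0$ and $T$ is independent of the first display. By Lemma 3, FiPLA converges to $\bar V$.

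The true value of $O$ is zero. The true value of $B$ after $x$ is $\delta+D_x$, where $D_x=\kappa_x(\bar V(x)+\beta\delta)$. We have

$$|D_A|\le\delta/2=p/8\le D_{A'},$$

and in particular $V^*\ge0$. The history $A'B$ alone gives

$$\|\bar V-V^*\|^2\ge\gamma(1-p)D_{A'}^2>0 .$$

Now take the valuation that is exact on $A$, $A'$ and $O$ and assigns $\delta+D_{A'}$ to $B$. Its three nonzero coordinates lie in $[0,1/2]$, so it belongs to $\mathcal F$. It errs only on the history $AB$. Hence

$$\mathrm{opt}\le\gamma p\,(D_{A'}-D_A)^2\le4\gamma p\,D_{A'}^2 .$$

Thus $\|\bar V-V^*\|^2\ge\frac{1-p}{4p}\,\mathrm{opt}$, and it remains to take $p$ small. ∎
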